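# On totally unstable problems and the stable objectives of semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Boţ and Löhne proved that no pair of proper convex functions on a nonzero finite dimensional space is totally Fenchel unstable. We show how much of this survives in the presence of a linear operator. Total instability is possible exactly for injective, nonsurjective operators. For semidefinite programs with $m\ge1$ variables and matrices of order $N$, it is possible exactly when $m\le N^2/4$. Our main result is that for every semialgebraic cone $T\subseteq\mathbb R^n$ containing the origin, convex or not, there is a linear matrix inequality in $n+2$ variables for which the objective $(c,0,0)$ has strong duality if and only if $c\in T$. With two more variables, the set of $c$ with zero duality gap can also be prescribed as any closed semialgebraic cone containing $T$.

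**Keywords** Fenchel duality · semidefinite programming · duality gap · semialgebraic set

**Mathematics Subject Classification (2020)** 90C22 · 90C46 · 14P10

## 1 Introduction

Let $n\ge1$, let $f:\mathbb R^n\to\overline{\mathbb R}$ and $g:\mathbb R^m\to\overline{\mathbb R}$ be proper and convex, and let $A:\mathbb R^n\to\mathbb R^m$ be linear. We write $f^*$ for the *conjugate* of $f$ and $\delta_K$ for the *indicator function* of a set $K$. For all $x^*$ and $y^*$ one has

$$(f+g\circ A)^*(x^*)\le f^*(x^*-A^*y^*)+g^*(y^*).\tag{1}$$

We call $x^*$ *stable* if equality holds for some $y^*$. The stable vectors form the *stability set*, and $(f,g,A)$ is *totally unstable* if this set is $\{0\}$.

For $A=\mathrm{id}$ this notion is due to Simons [12], who gave a totally unstable pair on $\ell_2$ and asked for one in finite dimensions. Boţ and Löhne [2] proved that there is none. A referee's separation argument, recorded in [2, Remark 1], shows slightly more: the stability set is invariant under translations along some line.

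An important case with $A\ne\mathrm{id}$ is semidefinite programming. A *pencil* is a map $Z(x)=B-\sum_i x_iA_i$ with real symmetric coefficients. Its *feasible set* $\{x:Z(x)\succeq0\}$ is called a *spectrahedron*. The primal and dual values of an objective $c$ are

$$v_P(c)=\sup\{\langle c,x\rangle:Z(x)\succeq0\},$$
$$v_D(c)=\inf\{\langle B,Y\rangle:Y\succeq0,\ \langle A_i,Y\rangle=c_i\text{ for all }i\}.$$

A matrix $Y\succeq0$ is dual feasible with value $\gamma$ if and only if

$$\gamma-\langle c,x\rangle=\langle Y,Z(x)\rangle\quad\text{for all }x.\tag{2}$$

Take $f=0$, $Ax=\sum_i x_iA_i$ and $g=\delta_{\{X\preceq B\}}$ in (1). Then $c$ is stable if and only if $v_P(c)=+\infty$ or (2) holds with $\gamma=v_P(c)$ for some $Y\succeq0$. This is the usual *strong duality*.

The familiar pencil $\left(\begin{smallmatrix}1&x\\x&0\end{smallmatrix}\right)$ (see [8, Example 1]) is totally unstable, so the theorem of [2] does not carry over. Pataki [7, 8] characterized the pencils for which every objective is stable, and showed that all other feasible pencils share a simple normal form. Families with a positive duality gap are constructed in [9]. These results do not say what shapes the set of stable objectives can have, which leads to the following question.

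**Problem** *Let the objective of a semidefinite program range over an $n$-dimensional subspace. Which sets can its stable objectives form, and how many variables are needed to obtain them?*

By a *cone* we mean a nonempty set closed under multiplication by nonnegative numbers. It need not be convex or closed. For a feasible pencil the stable objectives form a semialgebraic cone, by the Tarski–Seidenberg theorem. We show that there is no other restriction, and that $n+2$ variables always suffice. The number and the degrees of the polynomials describing the cone affect only the order of the matrices. For $n\ge2$, $n$ variables do not always suffice.

The closest constructions known to us are the semidefinite representations of Helton and Nie [5] and those of Netzer [6] for nonclosed sets. There the number of auxiliary variables grows with the description of the set. Moreover, some convex semialgebraic sets have no semidefinite representation at all [11]. Our main tool is a representation of convex bodies close to a ball in which a single auxiliary variable serves any number of bodies at once.

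Section 2 determines when total instability is possible. Section 3 solves the problem above and then returns to the setting of [2].

## 2 Total instability

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$ is the spectral norm, and for a polynomial it is the sum of the absolute values of the coefficients. A finite system of matrix inequalities is regarded as one block diagonal pencil. The right side of (2) is then a sum with one positive semidefinite *multiplier* for each block.

We use two standard facts (see [10, Corollary 31.2.1 and Theorem 30.4]).

**Theorem 1** *Let $Z$ be a pencil.*

(a) *If $Z(x)\succ0$ for some $x$, then every objective is stable.*

(b) *If the feasible set is nonempty and compact, then $v_D=v_P$.*

We first identify the operators to which the theorem of [2] extends.

**Proposition 1** *For a given $A$, there is a totally unstable triple $(f,g,A)$ if and only if $A$ is injective and not surjective.*

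*Proof* "$\Leftarrow$" Choose coordinates in $\mathbb R^m$ with $Ax=(x,0)$. Let $f=0$, and let $g$ be the indicator function of the closed unit ball centered at $(0,e)$, where $|e|=1$. The left side of (1) is identically zero. The right side is finite only for $y^*=(x^*,v)$, where it equals $\langle v,e\rangle+\sqrt{|x^*|^2+|v|^2}$. This vanishes for some $v$ if and only if $x^*=0$.

"$\Rightarrow$" Put $h=f+g\circ A$. Since $0$ is stable, $h$ is proper. Every point where $h^*=+\infty$ is stable, so $h^*$ is finite off the origin and, by convexity, everywhere.

Let $y^*$ give equality in (1) for $x^*=0$. Replacing $f$ by $f+\langle A^*y^*,\cdot\rangle$ and $g$ by $g-\langle y^*,\cdot\rangle$, and adding constants, leaves the stability set unchanged. We may therefore assume $\inf f=\inf g=\inf h=0$. Taking $y^*=0$ in (1) now gives

$$h^*(x^*)<f^*(x^*)\quad\text{for all }x^*\ne0.\tag{3}$$

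As $h^*$ is finite, the set $X$ of limits of minimizing sequences of $h$ is nonempty and compact. Suppose that some $\xi\in X$ is not interior to $\operatorname{dom}f$. Then there is $x^*\ne0$ with $\langle x^*,\cdot\rangle\le\langle x^*,\xi\rangle$ on $\operatorname{dom}f$. Hence $f^*(x^*)\le\langle x^*,\xi\rangle\le h^*(x^*)$, contrary to (3). Thus $X\subseteq\operatorname{int}\operatorname{dom}f$.

Suppose that $Ae=0$ with $e\ne0$. Let $\xi$ maximize $\langle e,\cdot\rangle$ on $X$, let $x_j\to\xi$ be a minimizing sequence, and choose $t>0$ with $x=\xi+te\in\operatorname{int}\operatorname{dom}f$. Since $g(Ax_j)\to0$, we have $h(x_j+te)\to f(x)$. As $x\notin X$, it follows that $f(x)>0$. A subgradient $x^*$ of $f$ at $x$ is therefore nonzero, and

$$h^*(x^*)\ge\langle x^*,x\rangle-f(x)=f^*(x^*),$$

again contrary to (3). So $A$ is injective. If $A$ were bijective, the pair $f,g\circ A$ would be totally Fenchel unstable, which is impossible by [2, Theorem 2]. □

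For pencils there is a normal form in the spirit of [8], which gives a sharp lower bound on the order.

**Proposition 2** *A pencil $Z$ of order $N$ in $m\ge1$ variables is totally unstable if and only if there are a point $x_0$ and an invertible matrix $Q$ such that*

$$Q^TZ(x_0+h)Q=\begin{pmatrix}I_r+W(h)&V(h)\\V(h)^T&0\end{pmatrix}\quad\text{for all }h,\tag{4}$$

*where $W,V$ are linear and $h\mapsto V(h)$ is injective. Such a pencil exists if and only if $m\le N^2/4$.*

*Proof* If (4) holds, then $x_0$ is the only feasible point. Let $Y$ satisfy (2) for the pencil $Q^TZQ$ with $\gamma=\langle c,x_0\rangle$. Evaluation at $x_0$ shows that $Y$ is supported in the lower right block, so $c=0$. The objective $0$ is stable, with $Y=0$.

Conversely, let $Z$ be totally unstable. Its feasible set is then nonempty and compact. If $x_0$ is feasible and $Z(x_0)v=0$, the affine function $v^TZ(x)v$ is nonnegative on the feasible set and vanishes at $x_0$. By (2) it defines a stable objective, so it vanishes identically. Consequently all feasible matrices $Z(x)$ have the same kernel.

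Every segment between two distinct feasible points can therefore be prolonged within the feasible set. By compactness, this set is a single point $x_0$. Bringing $Z(x_0)$ to the form $\operatorname{diag}(I_r,0)$ gives (4). If $V(h)=0$, then $x_0+th$ is feasible for small $t$, so $h=0$.

Finally, an injective $V$ exists if and only if $m\le r(N-r)$, and the maximum of $r(N-r)$ is $\lfloor N^2/4\rfloor$. □

## 3 The result

Let $\mathbb B$ be the closed unit ball of $\mathbb R^{n+1}$. We write its points as $z=(x,y)$ with $y\in\mathbb R$.

We begin by expressing polynomials on the unit sphere as Schur complements of pencils. Shifts on words and Schur complement realizations are familiar devices in noncommutative convexity; compare [4].

**Proposition 3** *Given $n,d,N$, there are a pencil $M(z)$, positive definite on $\mathbb B$, and a constant $\Lambda$ with the following property. Let $R(z)$ be a symmetric $N\times N$ matrix of polynomials of degree at most $d$, with all coefficients in $[-\delta,\delta]$. Then $R$ agrees on the unit sphere with a function*

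$$\widehat R(z)=R_0-\sum_i L_i^TM(z)^{-1}L_i\tag{5}$$

*that is $\Lambda\delta$-Lipschitz on $\mathbb B$. Here the sum is finite and $R_0=R_0^T$ and the $L_i$ are constant matrices.*

*Proof* Consider a Euclidean space with an orthonormal basis $(e_\alpha)$ indexed by the words $\alpha$ of length $|\alpha|\le d$ in the letters $1,\dots,n+1$. The empty word $\emptyset$ is included, and $z^\alpha$ denotes the monomial belonging to $\alpha$. Define

$$\Gamma(z)e_\alpha=\sum_i z_ie_{i\alpha}\quad(|\alpha|<d),\qquad \Gamma(z)e_\alpha=0\quad(|\alpha|=d).$$

Then $\Gamma(z)^T\Gamma(z)=|z|^2\Pi$, where $\Pi$ is the orthogonal projection onto the span of the $e_\alpha$ with $|\alpha|<d$. Since $\Gamma(z)$ is nilpotent, $U=I-\Gamma(z)$ is invertible. Thus the pencil

$$M(z)=I+\Pi-\Gamma(z)-\Gamma(z)^T=U^TU+(1-|z|^2)\Pi$$

is positive definite on $\mathbb B$.

Let $|z|=1$. Then $M(z)^{-1}=U^{-1}U^{-T}$, $U^{-T}e_\emptyset=e_\emptyset$ and $U^{-1}=\sum_{j\le d}\Gamma(z)^j$. Hence

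$$M(z)^{-1}e_\emptyset=\sum_\alpha z^\alpha e_\alpha,\qquad
\operatorname{tr}M(z)^{-1}=\sum_\alpha|U^{-1}e_\alpha|^2=\sum_\alpha(d-|\alpha|+1)=:\kappa.$$

The matrix $I\mp\frac12(e_\emptyset e_\alpha^T+e_\alpha e_\emptyset^T)$ is positive semidefinite. Write it as $\sum_i\ell_i\ell_i^T$. For $b\in\mathbb R^N$ and $|z|=1$ we obtain

$$\pm z^\alpha bb^T=\kappa bb^T-\sum_i(\ell_ib^T)^TM(z)^{-1}(\ell_ib^T).$$

The right side has the form (5) and is Lipschitz on $\mathbb B$.

The finite dimensional space of all $R$ has a basis of elements $z^\alpha bb^T$. Fix the above extensions for these elements and their negatives. Functions of the form (5) are closed under nonnegative linear combinations, so expanding $R$ in this basis proves the assertion. □

For $|x|\le1$ put $z(x)=(x,\sqrt{1-|x|^2})$. In the next proposition this lifted point does not depend on $P$. This is what allows many constraints to share the variable $y$.

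**Proposition 4** *Given $n$ and $d\ge2$, there is $\eta>0$ with the following property. Let $P,h$ be polynomials on $\mathbb R^n$ of degree at most $d$, with $\|P-(\frac12-|x|^2)\|<\eta$. Then there are a pencil $Z(x,y)$ and a vector $w$ such that, for $(x,y)\in\mathbb B$:*

(a) *$Z(x,y)\succeq0$ implies $P(x)\ge0$;*

(b) *$P(x)>0$ implies $Z(z(x))\succ0$;*

(c) *if $P(x)=0$, then $Z(z(x))\succeq0$, and its kernel is a line which is orthogonal to $w$ if and only if $h(x)=0$.*

*Proof* Let $\mu(z)=(z^\alpha)_{|\alpha|\le d}$, indexed by words as above. On the unit sphere, $|\mu(z)|^2=d+1$. Since the entry of $\mu$ at the empty word is $1$, we can write

$$P(x)-(\tfrac12-|x|^2)=\mu(z)^TE\mu(z)$$

with $E$ symmetric and $\|E\|<\eta$. The matrix $G=(\eta I-E)^{1/2}$ is invertible and $\|G\|\le\sqrt{2\eta}$. For small $\eta$, the number $\beta=(\frac12-(d+1)\eta)^{1/2}$ is positive, and on the sphere

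$$P(x)=y^2-\beta^2-|G\mu(z)|^2.\tag{6}$$

Apply Proposition 3 to

$$R(z)=\begin{pmatrix}0&(G\mu(z))^T\\G\mu(z)&0\end{pmatrix}.$$

The order of $R$ depends only on $n$ and $d$. So $\widehat R$ is $1$-Lipschitz on $\mathbb B$ once $\eta$ is small in terms of $n$ and $d$. Put $D=\operatorname{diag}(-\beta,\beta I)$ and

$$\Phi(z)=yI+D+\widehat R(z).$$

The Lipschitz bound gives $\Phi(x,y)\preceq\Phi(z(x))$ for $(x,y)\in\mathbb B$. At the point $(x,y)=z(x)$ we have

$$\Phi=\begin{pmatrix}y-\beta&(G\mu)^T\\G\mu&(y+\beta)I\end{pmatrix}.$$

The lower right block is positive definite, and by (6) its Schur complement is $P(x)/(y+\beta)$. If $P(x)=0$, the kernel is spanned by $k=(y+\beta,-G\mu)$.

Stack the matrices $L_i$ of (5) into one matrix $L$, let $\mathbf M=\operatorname{diag}(M,\dots,M)$, and define the pencil

$$Z(z)=\begin{pmatrix}yI+D+R_0&L^T\\L&\mathbf M(z)\end{pmatrix}.$$

On $\mathbb B$ the block $\mathbf M$ is positive definite, with Schur complement $\Phi$. This proves (a) and (b). It also shows that, for $P(x)=0$, the matrix $Z(z(x))$ is positive semidefinite with kernel spanned by

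$$(y+\beta,\,-G\mu,\,-\mathbf M^{-1}Lk).$$

Write $h(x)=\langle b,\mu(z)\rangle$. The inner product of this kernel vector with $w=(0,-G^{-1}b,0)$ is $h(x)$, which proves (c). □

Proposition 4 needs equations in the primal variables, whereas our cone is given in the dual variables. The next proposition connects the two. It supplies polynomials whose conjugates satisfy an almost quadratic equation of bounded degree.

**Proposition 5** *Given $n$ and $k$, there is $\Delta\ge2$ such that, for every $\delta>0$, there is a polynomial $\psi_0$ on $\mathbb R^n$ of degree at most $\Delta$, with $\|\psi_0-\frac12|u|^2\|<\delta$, having the following property. If $\psi=\psi_0+a$, where $\deg a\le k$ and $\|a\|$ is sufficiently small, then some polynomial $\chi(x,r)$ of degree at most $\Delta$ satisfies $\|\chi-(r-\frac12|x|^2)\|<\delta$ and*

$$\chi\bigl(x,\langle x,u\rangle-\psi(u)\bigr)=0\quad\text{whenever }x=\nabla\psi(u).\tag{7}$$

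*Proof* Choose an even integer $\nu>\max\{k,2\}$ and put

$$\theta(u)=\sum_{i=1}^n\Bigl(\frac{u_i^2}{2}+\frac{2^{i(\nu-2)}u_i^\nu}{\nu}\Bigr).$$

Let $\deg a\le k$ and $x\in\mathbb R^n$. The polynomials $\partial_i(\theta+a)(u)-x_i$ have the leading terms $2^{i(\nu-2)}u_i^{\nu-1}$, and all their other terms have lower degree. The leading monomials are pairwise coprime, so these polynomials form a Gröbner basis. The quotient of $\mathbb R[u]$ by the ideal they generate thus has a basis consisting of the $(\nu-1)^n$ monomials with all exponents at most $\nu-2$ (see [3, Chapters 2 and 5]).

In this basis, multiplication by $\langle x,u\rangle-\theta(u)-a(u)$ has a matrix whose entries are polynomials in $x$ and the coefficients of $a$. Let $X(x,r,a)$ be its characteristic polynomial in $r$. Evaluation at a common zero of the ideal is a left eigenvector, so

$$X\bigl(x,\langle x,u\rangle-\theta(u)-a(u),a\bigr)=0\quad\text{whenever }x=\nabla(\theta+a)(u).\tag{8}$$

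For $x=0$ and $a=0$ there are $(\nu-1)^n$ distinct complex common zeros. The roots of $X(0,\cdot,0)$, with multiplicity, are therefore the values of $-\theta$ at these zeros. At such a zero, each $u_i$ is $0$ or has modulus $2^{-i}$, and

$$\theta(u)=\Bigl(\frac12-\frac1\nu\Bigr)\sum_i u_i^2.$$

Since $4^{-i}>\sum_{j>i}4^{-j}$, this vanishes only for $u=0$. Thus $r=0$ is a simple root. After dividing $X$ by a constant, we may assume $\partial_rX(0,0,0)=1$.

We have $\theta^*(x)=\frac12|x|^2+O(|x|^4)$ near the origin, and $X(x,\theta^*(x),0)=0$ by (8). Hence, near $(0,0)$,

$$X(x,r,0)=(r-\theta^*(x))\bigl(1+O(|x|+|r|)\bigr).$$

As $\lambda\downarrow0$, the polynomials $\lambda^{-2}X(\lambda x,\lambda^2r,0)$ therefore converge pointwise to $r-\frac12|x|^2$. Their degrees are bounded, so their coefficients converge as well.

Let $\Delta$ be the larger of $\nu$ and the degree of $X$ in $(x,r)$. Fix a sufficiently small $\lambda>0$ and put

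$$\psi_0(u)=\lambda^{-2}\theta(\lambda u),\qquad
\chi(x,r)=\lambda^{-2}X\bigl(\lambda x,\lambda^2r,\lambda^2a(\cdot/\lambda)\bigr).$$

Both norm estimates hold for $a=0$, and the one for $\chi$ persists for small $a$. Rescaling (8) gives (7). □

We can now state the main theorem. An objective $c\in\mathbb R^n$ is extended by zeros to the auxiliary variables and written $(c,0)$.

**Theorem 2** *Let $T\subseteq C\subseteq\mathbb R^n$ be semialgebraic cones, with $C$ closed. There is a pencil in $n+4$ variables such that, for every $c\in\mathbb R^n$, the values $v_P(c,0)$ and $v_D(c,0)$ are finite and*

$$v_P(c,0)=v_D(c,0)\iff c\in C,\qquad (c,0)\text{ is stable}\iff c\in T.$$

*If $C=\mathbb R^n$, there is such a pencil in $n+2$ variables with a compact feasible set.*

*Proof* *Step 1: sign vectors.* By the finiteness theorem [1, Theorem 2.7.2], the closed semialgebraic set $C$ is a finite union of sets defined by finitely many polynomial inequalities $q\ge0$. Let $q_1,\dots,q_J$ comprise these polynomials and those in a quantifier-free description of $T$.

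Write $\sigma(u)=(\operatorname{sgn}q_j(u))_j$, and let $\Sigma=\sigma(\mathbb R^n)$, $\Sigma_C=\sigma(C)$ and $\Sigma_T=\sigma(T)$. Then $u\in T$ if and only if $\sigma(u)\in\Sigma_T$. Call $s\in\Sigma$ *compatible* with $u$ if $s_jq_j(u)=|q_j(u)|$ for all $j$, and put $Q_s=\prod_{s_j\ne0}q_j$. We have

$$s=\sigma(u)\iff s\text{ is compatible with }u\text{ and }Q_s(u)\ne0,\tag{9}$$

$$u\in C\iff\text{some }s\in\Sigma_C\text{ is compatible with }u.\tag{10}$$

For (10), observe that if $\sigma(u')$ is compatible with $u$, then $q_j(u')\ge0$ implies $q_j(u)\ge0$.

*Step 2: a convex body for each sign vector.* Let $k\ge1$ bound the degrees of all $q_j^3$ and $Q_s$. Take $\Delta$ from Proposition 5, put $d=k\Delta$, and take $\eta$ from Proposition 4. Apply Proposition 5 with a small $\delta$. For a small $\varepsilon>0$, define

$$\psi_s=\psi_0-\varepsilon\sum_j s_jq_j^3,\qquad
\psi=\min_{s\in\Sigma}\psi_s=\psi_0-\varepsilon\sum_j|q_j|^3.$$

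The function $\psi$ is twice continuously differentiable, and $\psi_s(u)=\psi(u)$ if and only if $s$ is compatible with $u$. Let $\chi_s$ be the polynomial belonging to $\psi_s$, and put $P_s(x)=2\chi_s(x,\frac14)$. By choosing first $\delta$ and then $\varepsilon$, we arrange that:

- on $\{|u|\le2\}$, the values, gradients and Hessians of $\psi$ and all $\psi_s$ differ from those of $\frac12|u|^2$ by at most $\frac1{10}$;
- $\partial_r\chi_s(x,r)>0$ for $|x|\le1$ and $|r|\le1$;
- $\|P_s-(\frac12-|x|^2)\|<\eta$.

Define

$$\varphi_s(x)=\max_{|u|\le2}\{\langle x,u\rangle-\psi_s(u)\},\qquad
\varphi(x)=\max_{|u|\le2}\{\langle x,u\rangle-\psi(u)\}=\max_s\varphi_s(x).$$

By strict convexity of $\psi_s$ and $\psi$, the maximizers are unique. So the convex functions $\varphi_s,\varphi$ are differentiable, and their gradients are these maximizers. Since $\psi_s\ge\psi$, uniqueness also gives

$$\varphi_s(x)=\varphi(x)\iff s\text{ is compatible with }\nabla\varphi(x),\tag{11}$$

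and in this case $\nabla\varphi_s(x)=\nabla\varphi(x)$.

Let $|x|\le1$. For $|u|=2$ we have $\langle x-\nabla\psi_s(u),u\rangle<0$, so the maximizer defining $\varphi_s(x)$ is interior. Thus (7) yields $\chi_s(x,\varphi_s(x))=0$. Moreover, $|\varphi_s(x)-\frac12|x|^2|\le\frac1{10}$. By monotonicity of $\chi_s$ in $r$, the number $P_s(x)$ has the sign of $\frac14-\varphi_s(x)$. Consequently

$$F_s=\{|x|\le1:P_s(x)\ge0\}=\{|x|\le1:\varphi_s(x)\le\tfrac14\}$$

is a compact convex subset of the open unit ball, and $P_s(0)>0$.

For $s\in\Sigma_T$ put

$$h_s(x)=(\partial_r\chi_s)^k\,Q_s\bigl(-\nabla_x\chi_s/\partial_r\chi_s\bigr),$$

with all derivatives evaluated at $(x,\frac14)$. This is a polynomial of degree at most $d$. For $s\notin\Sigma_T$ put $h_s=0$. Differentiating $\chi_s(x,\varphi_s(x))=0$ shows that, if $|x|\le1$ and $P_s(x)=0$,

$$h_s(x)\ne0\iff s\in\Sigma_T\text{ and }Q_s(\nabla\varphi_s(x))\ne0.\tag{12}$$

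*Step 3: the pencil.* Let $Z_s,w_s$ be given by Proposition 4 for $P_s,h_s$. The pencil $Z_{\mathbb B}(z)=\left(\begin{smallmatrix}1&z^T\\z&I\end{smallmatrix}\right)$ has feasible set $\mathbb B$. In the variables $(x,y,t,t_1,t_2)$, consider the system

$$Z_{\mathbb B}(z)\succeq0,\qquad
\begin{pmatrix}1&t\\t&0\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}Z_s(z)+tI&tw_s\\tw_s^T&0\end{pmatrix}\succeq0\quad(s\in\Sigma_C),\tag{13}$$

$$\begin{pmatrix}t_2&t_1\\t_1&0\end{pmatrix}\succeq0,\qquad
Z_s(z)+t_1I\succeq0\quad(s\in\Sigma\setminus\Sigma_C).\tag{14}$$

If $C=\mathbb R^n$, then $\Sigma_C=\Sigma$, and we omit (14) and the variables $t_1,t_2$.

Feasibility forces $t=t_1=0$. By Proposition 4, the feasible $x$ form the set $F=\bigcap_{s\in\Sigma}F_s$, because the same lift $z(x)$ serves every $s$. In the same way, (13) alone has a nonempty compact feasible set, which projects onto $F_C=\bigcap_{s\in\Sigma_C}F_s$.

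Consider an identity (2) for the objective $(c,0)$. The coefficient of $t_2$ shows that the multiplier of the first block in (14) has upper left entry zero. Its off-diagonal entries are then zero too. The coefficient of $t_1$ now shows that all other multipliers in (14) vanish. Thus (14) contributes nothing to the identity. Theorem 1(b), applied to (13), gives

$$v_P(c,0)=\max_{x\in F}\langle c,x\rangle,\qquad v_D(c,0)=\max_{x\in F_C}\langle c,x\rangle.\tag{15}$$

Both values are finite, and the objective $0$ is stable.

*Step 4: the duality gap.* Fix $c\ne0$, and let $\bar x$ maximize $\langle c,\cdot\rangle$ on $F=\{|x|\le1:\varphi(x)\le\frac14\}$. Since $|\bar x|<1$ and $\varphi(0)<\frac14$, we have $\varphi(\bar x)=\frac14$, and $u=\nabla\varphi(\bar x)$ is a positive multiple of $c$.

Call $s$ *active* if $P_s(\bar x)=0$. By (11), this means that $s$ is compatible with $u$. For an active $s$ we have $\nabla\varphi_s(\bar x)=u$, so $\bar x$ maximizes $\langle c,\cdot\rangle$ on the whole of $F_s$.

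If $c\in C$, some $s\in\Sigma_C$ is active by (10). Since $F\subseteq F_C\subseteq F_s$, the two values in (15) agree. If $c\notin C$, no $s\in\Sigma_C$ is active. Then $\bar x$ is interior to $F_C$, and the gap is positive.

*Step 5: stability.* Put $\bar z=z(\bar x)$. By (9), (12) and Proposition 4, for every $s\in\Sigma$,

$$w_s\not\perp\ker Z_s(\bar z)\iff s=\sigma(u)\text{ and }c\in T.\tag{16}$$

Suppose that $(c,0)$ is stable, and take an identity (2) with $\gamma=\langle c,\bar x\rangle$. Denote the multipliers of the last blocks of (13) by

$$\begin{pmatrix}Y_s&\zeta_s\\\zeta_s^T&\tau_s\end{pmatrix}\succeq0.$$

At $z=\bar z$, $t=0$, all terms on the right of (2) are nonnegative and their sum is zero. So the multiplier of $\left(\begin{smallmatrix}1&t\\t&0\end{smallmatrix}\right)$ has first row zero and contributes nothing. Moreover,

$$\zeta_s\in\operatorname{range}Y_s\subseteq\ker Z_s(\bar z).$$

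Some $Y_s$ is nonzero, since otherwise $\bar z$ would maximize $\langle c,x\rangle$ on $\mathbb B$, contrary to $|\bar x|<1$. The coefficient of $t$ gives

$$\sum_{s\in\Sigma_C}\bigl(\operatorname{tr}Y_s+2\langle w_s,\zeta_s\rangle\bigr)=0.$$

Hence $\langle w_s,\zeta_s\rangle\ne0$ for some $s$, and $c\in T$ by (16).

Conversely, let $c\in T$ and $s=\sigma(u)$. Then $s$ is active and belongs to $\Sigma_C$. Since $P_s(0)>0$, both $Z_{\mathbb B}(0,y)$ and $Z_s(0,y)$ are positive definite for $y<1$ close to $1$. The common feasible set of these two pencils projects onto $F_s$. Theorem 1(a) therefore gives $Y_{\mathbb B},Y_s\succeq0$ with

$$\langle c,\bar x-x\rangle=\langle Y_{\mathbb B},Z_{\mathbb B}(z)\rangle+\langle Y_s,Z_s(z)\rangle\quad\text{for all }z.$$

As before, $Y_s\ne0$ and its range lies in the line $\ker Z_s(\bar z)$. So $Y_s=bb^T$ with $b$ spanning this line, and $\langle w_s,b\rangle\ne0$ by (16). Put $\tau=-|b|^2/(2\langle w_s,b\rangle)$. Give the block of (13) indexed by $s$ the multiplier $\binom b\tau\binom b\tau^T$, keep $Y_{\mathbb B}$, and let all other multipliers be zero. The terms in $t$ cancel, and we obtain (2) with $\gamma=v_P(c,0)$. □

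For the Fenchel duality of [2], it follows that invariance along a line cannot be strengthened, even for a hyperplane and a projected spectrahedron.

**Corollary 1** *Let $A=\mathrm{id}$. A subset of $\mathbb R^{n+1}$ is the stability set of a pair $\delta_K,\delta_H$, with $K,H$ intersecting convex semialgebraic sets, if and only if it is a semialgebraic cone invariant under translations along some line. One can take for $H$ a hyperplane and for $K$ a linear image of a compact spectrahedron in $\mathbb R^{n+3}$.*

*Proof* The stability set is a semialgebraic cone. For the invariance we follow [2, Remark 1]. If the relative interiors of $K$ and $H$ meet, every vector is stable. Otherwise there are $e\ne0$ and $\gamma$ with $\langle e,\cdot\rangle\le\gamma$ on $K$ and $\langle e,\cdot\rangle\ge\gamma$ on $H$. For $\lambda\ge0$,

$$\delta_K^*(\cdot+\lambda e)\le\delta_K^*+\lambda\gamma,\qquad
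\delta_H^*(\cdot-\lambda e)\le\delta_H^*-\lambda\gamma,\qquad
\delta_{K\cap H}^*(\cdot\pm\lambda e)=\delta_{K\cap H}^*\pm\lambda\gamma.$$

Together with (1), this gives invariance along $\mathbb Re$.

Conversely, after a rotation the given cone is $T\times\mathbb R$. Let $Z(x,y,t)$ be the pencil of Theorem 2 for $T$ and $C=\mathbb R^n$. The system

$$Z(x,y,t)+\tau I\succeq0,\qquad 1-\tau\ge0$$

is strictly feasible. Its feasible set is compact, because a nonzero recession direction would yield one for the feasible set of $Z$. Let $K$ be its projection to the coordinates $(x,\tau)$, and let $H=\{\tau=0\}$. A vector $(c,\beta)$ is stable for $\delta_K,\delta_H$ if and only if $\delta_K^*(c,\beta')=v_P(c,0)$ for some $\beta'$.

If $c\in T$ and $Y$ is a dual solution for $Z$, then $\beta'=-\operatorname{tr}Y$ has this property. Conversely, if some $\beta'$ has it, Theorem 1(a) gives $Y\succeq0$ and $\rho\ge0$ with

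$$v_P(c,0)-\langle c,x\rangle-\beta'\tau=\langle Y,Z+\tau I\rangle+\rho(1-\tau).$$

Put $\tau=0$. Weak duality forces $\rho=0$, so $(c,0)$ is stable for $Z$ and $c\in T$. □

*Remark 1* The hypotheses of Theorem 2 are necessary, however many auxiliary variables are allowed. If $v_P(\cdot,0)$ and $v_D(\cdot,0)$ are finite on $\mathbb R^n$, they are continuous, sublinear and semialgebraic. They therefore agree exactly on a closed semialgebraic cone, which contains the semialgebraic cone of stable objectives.

Sets other than cones are obtained by homogenization. Every semialgebraic $X\subseteq\mathbb R^n$ equals $\{c:(c,1,0,0)\text{ is stable}\}$ for a pencil in $n+3$ variables. For instance, five variables produce every semialgebraic subset of the plane.

*Remark 2* Auxiliary variables cannot be avoided. Let $n\ge2$, and let $T$ consist of three distinct rays, no two of them opposite. Suppose that $T$ is the stability set of a pencil $Z$ in $n$ variables. Its feasible set $F$ is nonempty and compact, since otherwise either no objective or a whole open half-space would be stable.

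Restrict $Z$ to the affine hull of $F$ and remove the common kernel. The resulting pencil is positive definite on the relative interior of $F$. By Theorem 1(a) and (2), every objective agrees on this affine hull, up to a constant, with a stable objective of $Z$. Three rays cannot be mapped linearly onto a plane, so $F$ is a point or a segment.

For each endpoint $a$, the objectives admitting (2) with $\gamma=\langle c,a\rangle$ form a convex cone. Thus $T$ would be a union of two convex cones, which is impossible.

For $C=\mathbb R^n$ and $n\ge2$, the least number of auxiliary variables that works for all $T$ is therefore one or two. We do not know which.
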